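\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\begin{document}
\title{Critical Database Size for Coded Placement\\ with Small Caches and One Linear Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storing coded combinations of different files in the caches is known to lower the load of a shared link when there are no more files than users. We ask how large the database must be before this stops helping. We consider $N$ files, $K$ users and caches of size $M\le N/K$. We allow every scheme in which at least one of the three stages (placement, delivery, decoding) is linear, the other two being arbitrary. We show that no such scheme improves on the uncoded placement of Maddah-Ali and Niesen once $N\ge 2.37K+1$. The best earlier result, which covers all schemes, requires $N\ge K(K+1)/2$, and to our knowledge no smaller order was known even for fully linear schemes. The constant $2.37$ cannot be lowered below $3/2$. As a consequence, for the same schemes and a relative memory cost $\alpha\le K/5$, the database size at which caching ceases to pay for itself is exactly $\lceil K(K+1)/(2\alpha)\rceil$.
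\end{abstract}

\section{Introduction}
A server that holds $N$ files can reduce its peak traffic to $K$ users by filling a cache of size $M$ at each user before the requests are known. Coding can enter such a system in two places. The broadcast can combine pieces meant for different users, which is the idea of coded caching~\cite{MN}. The caches can also hold combinations of different files, which is called \emph{coded content placement}.

Coded content placement is useful when the database is small. For $N\le K$, the schemes of~\cite{MN,CFL,TC,GV} use it to go below the best rate possible with uncoded placement, which was found in~\cite{WTP,YMA1}. Large databases were studied by Ajaykrishnan, Prem, Prabhakaran and Vaze~\cite{APPV}. They charged a cost $\alpha$ per unit of memory and showed that, for fixed $\alpha$, caching stops paying for itself at a critical database size of order $K^2$. Stronger outer bounds followed in~\cite{GR,WBW,YMA2}. In~\cite{YMA2}, the scheme of~\cite{MN} was shown to be optimal for $M\le N/K$ when $N\ge K(K+1)/2$; the case $K=2$ is in~\cite{Tian}. Bounds specific to linear codes or linear placement were considered for three users in~\cite{Tian,CX,MT}.

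In this paper we ask whether coded content placement has a critical database size of its own. Does it remain useful until the number of files is of order $K^2$, as caching does, or does it become useless much earlier? We answer this for $M\le N/K$ and for \emph{partly linear} schemes, in which the placement, the delivery or the decoding is linear. For these schemes the critical size is of order $K$: it lies between $3K/2$ and $2.37K+1$. The main contribution is the upper estimate, which comes from a new outer bound. The same bound determines the critical size of~\cite{APPV} exactly, for partly linear schemes and $\alpha\le K/5$.

The proof keeps the averaging over users and files of~\cite{YMA2}. It adds an inequality that follows the information in the broadcast twice, with and without conditioning on the files requested by later users. This inequality relies on the fact that two linear functions have a common part, the device behind the proof of Ingleton's inequality in~\cite{HRSV}. Common parts were applied to a caching system with $N=K=3$ in~\cite{CX}.

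Section~II gives the model and Section~III the caching strategies that we need. Section~IV presents the outer bound, starting with an example. Section~V derives the critical database sizes, and Section~VI lists what remains open. The longer proofs are in the Appendix.

\section{System Model}
We use the model of~\cite{MN}. The files $W_1,\ldots,W_N$ are independent, and each consists of $F$ uniform symbols from a finite field. User $k$ stores a function $Z_k$ of the files, of length at most $MF$. Given the request vector $d=(d_1,\ldots,d_K)$, the server broadcasts a function $X_d$ of the files, of length at most $R_dF$. User $k$ then estimates $W_{d_k}$ from $X_d$ and $Z_k$. Entropies are normalized so that $H(W_n)=1$, and $W_T$ denotes $(W_n)_{n\in T}$.

\noindent\textbf{Definition 1.} A scheme is \emph{partly linear} if at least one of the following holds.
\begin{enumerate}[(i)]
\item \emph{Linear placement:} every $Z_k$ is a linear function of the files.
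\item \emph{Linear delivery:} every $X_d$ is a linear function of the files.
\item \emph{Additive decoding:} every estimate has the form $\phi_{k,d}(X_d)+\psi_{k,d}(Z_k)$.
\end{enumerate}
The maps $\phi_{k,d}$ and $\psi_{k,d}$ are arbitrary, so (iii) includes linear decoding. In each case nothing is assumed about the other two stages.

\noindent\textbf{Definition 2.} The rates $(R_d)_d$ are \emph{achievable} with memory $M$ if there is a sequence of partly linear schemes with these parameters along which $F\to\infty$ and the error probability tends to zero for every $d$. We write $R_P(M)$ for the infimum of $\max_d R_d$ over achievable rates.

The optimal tradeoff over all schemes is denoted by $R^*(M)$.

\section{Caching Strategies}
We call a placement \emph{disjoint} if every file is divided into $K$ segments, of any sizes, and $Z_k$ depends only on the $k$th segments. Both strategies below are linear in all three stages and have disjoint placements.

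\subsection{Coded Caching}
At $M=N/K$ the segments have equal size, and user $k$ stores the $k$th segment of every file. The server sends one sum for each pair of users, for a rate of $(K-1)/2$~\cite{MN}. Applying this to a fraction of each file gives
\begin{equation}\label{eq:RC}
R_C(M)\triangleq K-\frac{K(K+1)}{2N}M,\qquad 0\le M\le \frac NK .
\end{equation}
If only $s$ distinct files are requested, the delivery of~\cite{YMA1} with the same placement has rate
\begin{equation}\label{eq:Rs}
s-\frac{s(s+1)}{2N}M .
\end{equation}

\subsection{Coded Content Placement}
Memory can be saved by storing sums of pieces of different files. For $N=K$, one of the schemes in~\cite{GV} stores one sum for each pair of files and achieves $(M,R)=(1/2,(2K-1)/3)$, which lies below~\eqref{eq:RC}. In the proof of Lemma~2 we adapt it to $N>K$, in order to see how far our outer bound could be improved.

\section{Lower Bound on $R_P(M)$}
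Suppose that users $1,\ldots,k$ request $W_1,\ldots,W_k$, respectively, and let $X$ be the broadcast. For $0\le l\le k$, let
\[A_l\triangleq(Z_1,\ldots,Z_l,W_1,\ldots,W_l).\]
We omit the terms from Fano's inequality, which vanish in the limit of Definition~2.

\subsection{The Known Bound}
Since user $l$ decodes its file,
\begin{equation}\label{eq:chain}
I(X;A_l)-I(X;A_{l-1})\ge I(X;W_l|A_{l-1},Z_l)=H(W_l|A_{l-1},Z_l).
\end{equation}
Summing and averaging such terms leads to~\cite[Theorem~2]{YMA2}, which for $N\ge K$ implies
\begin{equation}\label{eq:YMA}
R^*(M)\ge K-M\max_{0\le r<K}\frac{K(K+1)-r(r+1)}{2(N-r)} .
\end{equation}
This agrees with~\eqref{eq:RC} exactly when $N\ge K(K+1)/2$.

\subsection{An Improved Bound: An Example}
The following example shows what~\eqref{eq:chain} misses.

\noindent\textbf{Example 1.} Let $N=5$ and $K=3$. Split $W_n$ into equal segments $W_{n,1},W_{n,2},W_{n,3}$, and let user $k$ store the four differences $W_{n,k}-W_{n+1,k}$, so that $M=4/3$. For this placement the right sides of~\eqref{eq:chain} add up to $4/3$, which is also the value of~\eqref{eq:YMA}. This leaves room for a rate below $R_C(4/3)=7/5$.

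Let $B_k=(Z_k,W_k)$. Knowing $B_k$ is the same as knowing $W_k$ and the $k$th segment of every file. Hence $E_{ij}=(W_{i,j},W_{j,i})$ is a function of $B_i$ and also of $B_j$. Let $x_k=H(E_{ki},E_{kj}|X)$, where $\{i,j,k\}=\{1,2,3\}$. Decodability gives $H(B_k|X)\le 4/3$. Only three segments of $B_k$ lie outside $E_{ki}$ and $E_{kj}$, so also $H(B_k|X)\le 1+x_k$. Using the mean of these two bounds,
\[H(B_1,B_2,B_3|X)\le\sum_{k=1}^3\left(\frac76+\frac{x_k}2\right)-H(E_{12}|X)-x_3 .\]
Average this over the three cyclic orders of the users. Since $\sum_{i<j}H(E_{ij}|X)\ge\frac12\sum_kx_k$, we get $H(B_1,B_2,B_3|X)\le7/2$. As $H(B_1,B_2,B_3)=5$, it follows that $H(X)\ge3/2$. The placement is therefore worse than coded caching.\qed

\subsection{General Lower Bound}
The gain in Example~1 came from segments that two users both learn. The next lemma obtains such a gain for every partly linear scheme.

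\noindent\textbf{Lemma 1.} In a partly linear scheme, if users $1,\ldots,k$ request $W_1,\ldots,W_k$, then
\begin{equation}\label{eq:key}
2I(X;A_k)\ge\sum_{l=1}^k\Big[1-M+H(Z_l|A_{l-1},W_l)+H(W_l|A_{l-1},Z_l,W_{l+1},\ldots,W_k)\Big].
\end{equation}

To see its effect, take the placement of Example~1 with any $N\ge K\ge2$. It uses memory $(N-1)/K$, which is $1/K$ less than coded caching needs for rate $(K-1)/2$. According to~\eqref{eq:chain} the rate must rise by at least $1/K$, while according to~\eqref{eq:key} it must rise by at least $1/2$. This factor of order $K$ is what turns a quadratic threshold into a linear one. Define
\[\nu(s)\triangleq\frac{3s+1+\sqrt{3s^2+1}}{2}\le\frac{3+\sqrt3}{2}\,s+1\le 2.37s+1 .\]

\noindent\textbf{Theorem 1.} Let the rates $(R_d)_d$ be achievable with memory $M$ by partly linear schemes, and let $1\le s\le K$. If $N\ge\nu(s)$, then the mean $\bar R_s$ of $R_d$ over the request vectors with exactly $s$ distinct files satisfies
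\begin{equation}\label{eq:main}
\bar R_s\ge s-\frac{s(s+1)}{2N}M .
\end{equation}
If the placements are also disjoint, then $N\ge 3s/2$ suffices.

Lemma~1 and Theorem~1 are proved in the Appendix. Taking $s=K$, we obtain
\begin{equation}\label{eq:exact}
R_P(M)=R_C(M)\qquad\text{for } N\ge\nu(K) \text{ and } 0\le M\le N/K .
\end{equation}

\noindent\textbf{Example 2.} For $K=5$, $10$ and $100$ users, \eqref{eq:exact} applies from $N=13$, $25$ and $238$ files onward. The bound~\eqref{eq:YMA} needs $15$, $55$ and $5050$ files.\qed

\section{Critical Database Size for Effective Coded Placement}
We now locate the database size beyond which coded placement cannot improve on~\eqref{eq:RC}.

\noindent\textbf{Definition 3.} $N_C(K)$ is the least integer $N_0\ge K$ such that $R_P(M)=R_C(M)$ for all $N\ge N_0$ and all $0\le M\le N/K$.

An upper bound on $N_C(K)$ is given by~\eqref{eq:exact}. The next lemma, proved in the Appendix, gives a lower bound.

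\noindent\textbf{Lemma 2.} For $N\ge K\ge2$, a linear scheme with disjoint placement achieves the worst-case rate $K-1$ with memory
\[M=\frac{3(2N-K)}{2K(K+1)} .\]

Coded caching needs memory $2N/(K(K+1))$ for this rate, and this is larger exactly when $N<3K/2$. Together with Theorem~1, this proves the following.

\noindent\textbf{Theorem 2.} For $K\ge2$, partly linear schemes and cache sizes $M\le N/K$,
\[\left\lceil\frac{3K}{2}\right\rceil\le N_C(K)\le\left\lceil\frac{3K+1+\sqrt{3K^2+1}}{2}\right\rceil .\]
If the placements are also required to be disjoint, the critical size is exactly $\lceil 3K/2\rceil$.

We next return to the critical size $N(\alpha,K)$ of~\cite{APPV}, the least $N$ for which $\inf_{M\ge0}(\alpha M+R^*(M))=K$. It is at least $K(K+1)/(2\alpha)$ by~\cite[Lemma~3]{APPV}. The upper bound that follows from~\eqref{eq:YMA} matches this for $\alpha\le1$, and exceeds it by about $(\alpha-1)/2$ for $1<\alpha\le K$. Let $N_P(\alpha,K)$ be the same quantity with $R_P$ in place of $R^*$.

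\noindent\textbf{Theorem 3.} For partly linear schemes and $0<\alpha\le K/5$,
\[N_P(\alpha,K)=\left\lceil\frac{K(K+1)}{2\alpha}\right\rceil .\]

\noindent\textit{Proof.} If $N<K(K+1)/(2\alpha)$, coded caching at $M=N/K$ costs less than $K$. Otherwise $N\ge\frac52(K+1)\ge\nu(K)$, and Theorem~1 with $s=K$ gives $R_P(M)\ge K-\alpha M$ for every $M$.\qed

\noindent\textbf{Example 3.} For $K=100$ and $\alpha=20$ we get $N_P(\alpha,K)=253$. The upper bounds from~\cite[Lemma~2]{APPV} and from~\eqref{eq:YMA}, both valid for all schemes, are $500$ and $262$.\qed

Theorem~1 also covers the expected load, a direction suggested in~\cite{APPV}. Let the requests be independent and uniform, and let $S$ be the number of distinct requested files. Suppose that $N\ge\nu(K)$ and $M\le N/K$. Since $\nu$ is increasing, \eqref{eq:main} matches~\eqref{eq:Rs} for every $s\le K$. The least expected rate of a partly linear scheme is therefore
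\[\mathbb E[S]-\frac{M}{2N}\,\mathbb E[S(S+1)] .\]

\section{Discussion}
For partly linear schemes with small caches there are two critical database sizes, of different orders. Coded placement stops helping when the number of files is proportional to $K$. At a fixed memory cost, caching itself remains worthwhile until that number is proportional to $K^2$.

We have not determined the constant in Theorem~2, which lies between $3/2$ and $(3+\sqrt3)/2$. Raising the lower value would take a placement that is not disjoint. We also make no optimality claim for $M>N/K$, or for schemes outside Definition~1. The proof of Lemma~1 uses common parts, which general random variables need not have. For such schemes our result says only that, when $N\ge\nu(K)$, going below~\eqref{eq:RC} requires nonlinearity in placement, delivery and decoding at once.

\appendix
\section*{Proof of Lemma 1}
Let $T_l=\{l+1,\ldots,k\}$. We will define numbers $h(l,T)$, for $0\le l\le k$ and $T\subseteq T_l$, such that $h(0,T)=0$, $h(k,\emptyset)\le I(X;A_k)$ and, for $1\le l\le k$,
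\begin{align}
h(l,\emptyset)&\ge h(l-1,\{l\})+1-M+H(Z_l|A_{l-1},W_l),\label{eq:a}\\
h(l,T_l)&\ge h(l-1,T_l)+H(W_l|A_{l-1},Z_l,W_{T_l}),\label{eq:b}\\
h(l-1,\{l\})+h(l-1,T_l)&\ge h(l-1,\emptyset)+h(l-1,T_{l-1}).\label{eq:c}
\end{align}
Adding these shows that $h(l,\emptyset)+h(l,T_l)$ exceeds $h(l-1,\emptyset)+h(l-1,T_{l-1})$ by at least the $l$th term of~\eqref{eq:key}. Since $T_k=\emptyset$, summing over $l$ proves the lemma. We will use the inequality
\begin{equation}\label{eq:super}
I(V;U,U')\ge I(V;U)+I(V;U')\qquad\text{for independent }U,U' .
\end{equation}

\medskip\noindent\textit{Linear placement or linear delivery.}
Let $U$ and $V$ be linear functions of the files. Their common part $U\wedge V$ is the linear function given by a basis of the intersection of their row spaces. It is a function of $U$ and of $V$, and counting dimensions gives
\[H(U\wedge V)=I(U;V),\qquad I(U;V|U\wedge V)=0 .\]
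Define
\begin{align*}
Q_{l,T}&=A_l\wedge W_T,& J(l,T)&=I(X;Q_{l,T}) &&\text{for linear placement,}\\
Q_{l,T}&=X\wedge W_T,& J(l,T)&=I(A_l;Q_{l,T}) &&\text{for linear delivery.}
\end{align*}
In both cases set
\[h(l,T)\triangleq I(X;A_l|Q_{l,T})=I(X;A_l)-J(l,T).\]
Then $h(0,T)=0$ and $h(l,\emptyset)=I(X;A_l)$.

To prove~\eqref{eq:a}, write $A=A_{l-1}$, $Q=Q_{l-1,\{l\}}$ and $J=J(l-1,\{l\})$. We first show that
\begin{equation}\label{eq:common}
I(W_l;A|X)\ge I(W_l;A)-J .
\end{equation}
For linear placement, $Q$ is a function of $W_l$ and of $A$, so
\[I(W_l;A|X)\ge H(Q|X)=I(W_l;A)-J .\]
For linear delivery, $Q$ is a function of $W_l$ and of $X$, and $I(W_l;X|Q)=0$, so
\[I(W_l;A|X)=I(W_l;A,X|Q)\ge I(W_l;A|Q)=I(W_l;A)-J .\]
This proves~\eqref{eq:common}. Decodability gives $H(W_l,Z_l|X)\le M$. Hence
\begin{align*}
H(W_l,Z_l|A,X)&\le M-I(W_l;A|X)\le M-I(W_l;A)+J,\\
H(W_l,Z_l|A)&=1-I(W_l;A)+H(Z_l|A,W_l).
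\end{align*}
Subtracting the first line from the second,
\[I(X;A_l)-I(X;A)\ge 1-M+H(Z_l|A,W_l)-J,\]
which is~\eqref{eq:a}.

To prove~\eqref{eq:b}, now write $Q=Q_{l,T_l}$ and $Q'=Q_{l-1,T_l}$. By the chain rule, decodability, and the fact that $Q$ is a function of $W_{T_l}$,
\begin{align*}
h(l,T_l)&\ge I(X;A|Q)+I(X;W_l|A,Z_l,Q)\\
&\ge I(X;A|Q)+H(W_l|A,Z_l,W_{T_l}).
\end{align*}
It remains to check that $I(X;A|Q)\ge I(X;A|Q')$. For linear delivery, $Q=Q'$. For linear placement, $Q'=A\wedge Q$, so $I(A;Q|Q')=0$ and
\[I(X;A|Q)=I(X,Q;A|Q')\ge I(X;A|Q').\]

Finally, $Q_{l-1,\{l\}}$ and $Q_{l-1,T_l}$ are independent, and both are functions of $Q_{l-1,T_{l-1}}$. By~\eqref{eq:super},
\[J(l-1,T_{l-1})\ge J(l-1,\{l\})+J(l-1,T_l),\]
which is~\eqref{eq:c}.

\medskip\noindent\textit{Additive decoding.}
Let $Y_l=\phi_{l,d}(X)$ and $Y^l=(Y_1,\ldots,Y_l)$, and set
\[h(l,T)\triangleq H(Y^l|W_T).\]
Except with vanishing probability, $W_l=Y_l+\psi_{l,d}(Z_l)$. Both $W_l$ and $Y_l$ have length $F$, so up to Fano terms they determine each other given $Z_l$. Thus $Y^l$ is determined by $X$ and also by $A_l$, which gives $h(k,\emptyset)\le I(X;A_k)$. Inequality~\eqref{eq:a} follows from
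\begin{align*}
h(l,\emptyset)+M&\ge H(Y^l,Z_l)=H(W_l,Y^{l-1},Z_l)\\
&\ge 1+h(l-1,\{l\})+H(Z_l|A_{l-1},W_l).
\end{align*}
Inequality~\eqref{eq:b} follows from
\[H(Y_l|Y^{l-1},W_{T_l})\ge H(Y_l|A_{l-1},Z_l,W_{T_l})=H(W_l|A_{l-1},Z_l,W_{T_l}).\]
Inequality~\eqref{eq:c} is~\eqref{eq:super} with $V=Y^{l-1}$, $U=W_l$ and $U'=W_{T_l}$.\qed

\section*{Proof of Theorem 1}
\noindent\textit{Averaging.}
Let $g(l,u)$ be the joint entropy of $l$ caches given $u$ files, averaged over all choices of these caches and files. By submodularity, $g(l,u)$ is concave in $l$. For $u\ge1$ let
\[c(l,u)\triangleq g(l,u-1)-g(l,u).\]
This is the average information that $l$ caches carry about one file, given $u-1$ other files. It is nondecreasing in $u$ because the files are independent. Since $g(l,N)=0$,
\begin{equation}\label{eq:han}
g(l,u)\ge(N-u)\,c(l,u),\qquad g(l,u-1)\ge(N-u+1)\,c(l,u).
\end{equation}

Choose a request vector uniformly among those with exactly $s$ distinct files. Then choose uniformly an ordered list of $s$ users with distinct requests. This experiment is invariant under separate permutations of the users and of the files. Hence the list of users and the list of their files are uniform and independent. Relabel both lists as $1,\ldots,s$, and let $\Delta_k$ be the average of $k-I(X;A_k)$. Then $\Delta_0=0$ and $\bar R_s\ge s-\Delta_s$. With $m=M/N$, we have to show that
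\begin{equation}\label{eq:goal}
\Delta_s\le\binom{s+1}{2}m .
\end{equation}

The numbers $g(l,u)$ and $\Delta_k$ are bounded and finitely many. We pass to a subsequence of schemes along which they converge and work with their limits, so that no Fano terms remain. Averaging~\eqref{eq:chain} and~\eqref{eq:key} gives, for $1\le k\le s$,
\begin{align}
\Delta_k&\le\Delta_{k-1}+c(k,k),\label{eq:one}\\
2\Delta_k&\le kM-\sum_{l=1}^k\big[g(l,l)-g(l-1,l)\big]+\sum_{l=1}^kc(l,k).\label{eq:two}
\end{align}

\medskip\noindent\textit{General placements.}
Let $N\ge\nu(s)$; in particular $N>s$. The first sum in~\eqref{eq:two} equals $g(k,k)+\sum_{l=1}^{k-1}c(l,l+1)$. By monotonicity of $c$ and by~\eqref{eq:one},
\[\sum_{l=1}^{k-1}c(l,l+1)\ge\sum_{l=1}^{k-1}c(l,l)\ge\Delta_k-c(k,k).\]
For the second sum, write $n=N-k+1$. By~\eqref{eq:han} and concavity in $l$,
\[n\,c(l,k)\le g(l,k-1)\le g(k,k-1)-(k-l)\big[g(k,k-1)-g(k-1,k-1)\big].\]
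Substituting both estimates in~\eqref{eq:two},
\begin{equation}\label{eq:three}
3\Delta_k\le kM-g(k,k)+c(k,k)+k\,\frac{g(k,k-1)}{n}-\binom k2\frac{g(k,k-1)-g(k-1,k-1)}{n}.
\end{equation}

We now measure each quantity against its value under coded caching. Define $\delta_k$, $t_k$ and $\tau_k$ by
\begin{align*}
\Delta_k&=\binom{k+1}{2}m+\delta_k,\\
g(k,k)&=(N-k)km+(N-k)^2t_k,\\
c(k,k)&=km+(N-k)t_k-\tau_k .
\end{align*}
Then $\delta_0=t_0=0$, and $\tau_k\ge0$ by~\eqref{eq:han}. The terms of~\eqref{eq:three} become
\begin{align*}
kM-g(k,k)+c(k,k)&=k(k+1)m-(N-k)(N-k-1)t_k-\tau_k,\\
\frac{g(k,k-1)}{n}&=km+(N-k)t_k-\frac{\tau_k}{n},\\
\frac{g(k,k-1)-g(k-1,k-1)}{n}&=m-t_k+\frac{n^2(t_k-t_{k-1})-\tau_k}{n}.
\end{align*}
Let
\[p_k\triangleq\frac13\left[(N-k)(N-2k-1)-\binom k2\right].\]
Inequality~\eqref{eq:one}, and inequality~\eqref{eq:three} without the nonpositive term $-(1+k/n)\tau_k$, now read
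\begin{align}
\delta_k&\le\delta_{k-1}+(N-k)t_k-\tau_k,\label{eq:I}\\
\delta_k&\le-p_kt_k-\frac1{3n}\binom k2\big[n^2(t_k-t_{k-1})-\tau_k\big].\label{eq:II}
\end{align}

As a polynomial in $N$, $3p_s=N^2-(3s+1)N+\frac32s(s+1)$ has larger root $\nu(s)$, so $p_s\ge0$. A direct calculation gives $p_{k-1}=p_k+N-k$. Hence $p_k\ge0$ for $0\le k\le s$, and $p_k\le(N-k)^2$ is clear from the definition.

We prove by induction on $k\le s$ that
\[\delta_k\le-p_kt_k\qquad\text{and}\qquad\delta_k\le0 .\]
Both hold for $k=0$. Let $k\ge1$. If $n^2(t_k-t_{k-1})\ge\tau_k$, the first claim follows from~\eqref{eq:II}. Otherwise $p_{k-1}(t_k-t_{k-1})\le\tau_k$, because $0\le p_{k-1}\le n^2$ and $\tau_k\ge0$. Then~\eqref{eq:I} and the induction hypothesis give
\begin{align*}
\delta_k&\le-p_{k-1}t_{k-1}+(p_{k-1}-p_k)t_k-\tau_k\\
&=-p_kt_k+p_{k-1}(t_k-t_{k-1})-\tau_k\le-p_kt_k .
\end{align*}
The second claim follows from the first if $t_k\ge0$. If $t_k<0$, it follows from~\eqref{eq:I} and $\delta_{k-1}\le0$. In particular $\delta_s\le0$, which is~\eqref{eq:goal}.

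\medskip\noindent\textit{Disjoint placements.}
Let $N\ge3s/2$. The caches are now independent given any set of files, so $g(l,u)=l\,G(u)$, where $G(u)=g(1,u)$. Let $\theta=G(s-1)-G(s)$. Inequalities~\eqref{eq:one} and~\eqref{eq:two} give
\begin{align*}
\Delta_s&\le\sum_{l=1}^sl\big[G(l-1)-G(l)\big]=\sum_{l=0}^{s-1}G(l)-sG(s),\\
2\Delta_s&\le sM-\sum_{l=1}^sG(l)+\binom{s+1}{2}\theta .
\end{align*}
Each difference $G(l-1)-G(l)$ in the first line is at most $\theta$, so~\eqref{eq:goal} holds if $\theta\le m$. If $\theta>m$, add the two lines and use $G(0)\le M$ and $G(s)\ge(N-s)\theta$. This gives
\[3\Delta_s\le(s+1)\left[M-\left(N-\frac{3s}{2}\right)\theta\right]\le(s+1)\frac{3s}{2}\,m,\]
which is again~\eqref{eq:goal}.\qed

\section*{Proof of Lemma 2}
We use the pairwise sums and the delivery of~\cite{GV}. To save memory, we make the stored sums linearly dependent by means of symmetric polynomials, as in product-matrix codes~\cite{RSK}.

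Take a field of characteristic two with distinct elements $\lambda_1,\ldots,\lambda_N$. Let file $n$ consist of $K$ polynomials $P_{n,1},\ldots,P_{n,K}$ of degree less than $K-1$, so that $F=K(K-1)$. Write $y_{n,k,j}=P_{n,k}(\lambda_j)$. User $k$ stores a basis for the span of the sums
\[y_{n,k,j}+y_{j,k,n},\qquad 1\le n<j\le N .\]
These sums all vanish when $P_{n,k}(x)=\Phi(\lambda_n,x)$ for all $n$, where $\Phi$ is a symmetric polynomial of degree less than $K-1$ in each variable. Such $\Phi$ form a space of dimension $\binom K2$, and $\Phi$ is determined by the $P_{n,k}$ because $N\ge K-1$. So user $k$ stores at most $N(K-1)-\binom K2$ symbols, a memory of $(2N-K)/(2K)$.

Suppose that the requests are distinct, and relabel the files so that user $i$ requests $W_i$. This user needs $y_{i,k,j}$ for all $k,j\le K$ with $j\ne i$. The server first sends $y_{i,k,k}$ for all distinct $i,k\le K$. From its cache and $y_{j,i,i}$, user $i$ also obtains $y_{i,i,j}$. Then, for each triple $i<j<k\le K$, the server sends
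\[y_{i,j,k}+y_{i,k,j},\qquad y_{j,k,i}+y_{j,i,k},\qquad y_{k,i,j}+y_{k,j,i},\qquad y_{i,j,k}+y_{j,k,i}+y_{k,i,j}.\]
User $i$ adds the second and fourth of these to the cached sum $y_{j,i,k}+y_{k,i,j}$ and obtains $y_{i,j,k}$. The first then gives $y_{i,k,j}$. Users $j$ and $k$ decode in the same way, by cyclic symmetry. In all, $K(K-1)+4\binom K3$ symbols are sent, a rate of $K-(K+1)/3$.

Apply this scheme to a fraction $3/(K+1)$ of every file, and send the rest of the requested files uncoded. The memory is then as stated in the lemma, and distinct requests are served at rate $K-1$. Any other request vector involves at most $K-1$ files, which can be sent whole.\qed

\begin{thebibliography}{99}
\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
\bibitem{CFL} Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol.~10, no.~17, pp.~2315--2318, 2016.
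\bibitem{TC} C.~Tian and J.~Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp.~1548--1560, 2018.
\bibitem{GV} J.~G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved bounds with coded prefetching,'' arXiv:1612.09071.
\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1318--1332, 2020.
\bibitem{YMA1} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.
\bibitem{APPV} Ajaykrishnan N., N.~S. Prem, V.~M. Prabhakaran, and R.~Vaze, ``Critical database size for effective caching,'' arXiv:1501.02549.
\bibitem{GR} H.~Ghasemi and A.~Ramamoorthy, ``Improved lower bounds for coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
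\bibitem{WBW} C.-Y. Wang, S.~Saeedi Bidokhti, and M.~Wigger, ``Improved converses and gap results for coded caching,'' arXiv:1702.04834.
\bibitem{YMA2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp.~647--663, 2019.
\bibitem{Tian} C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, p.~603, 2018.
\bibitem{CX} D.~Cao and Y.~Xu, ``Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case,'' preprint, 2020.
\bibitem{MT} Y.~Ma and D.~Tuninetti, ``Coded caching with linear coded placement: Exact tradeoff for the three user case,'' in \emph{Proc. 59th Allerton Conf.}, 2023.
\bibitem{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~2, pp.~442--464, 2000.
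\bibitem{RSK} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5227--5239, 2011.
\end{thebibliography}
\end{document}
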